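# PURE STRATEGIES SUFFICE FOR ALL BOREL FREQUENCY OBJECTIVES IN REPEATED MATRIX GAMES WHEN NATURE'S BLOCK FREQUENCIES CONVERGE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $R$ and $S$ be the finite sets of rows and columns of a matrix game. At each time $n$ the experimenter chooses a row $y_n$, nature simultaneously chooses a column $x_n$, and both observe $z_n=(y_n,x_n)$. A *pure* strategy makes $y_n$ a function of $x_1,\dots,x_{n-1}$. A *mixed* strategy, for either side, assigns to each history a distribution for the next choice.

Fix an *order* $k\in\{1,2,\dots,\infty\}$. The sequence $x$ *has averages* if every finite word of length at most $k$ has a limiting frequency in $x$. For $k=\infty$ these frequencies define a stationary law $\mu$. No ergodicity, randomness or rate of convergence is assumed. Two plays are *equivalent* if, for every finite word over $R\times S$ of length at most $k$, its frequencies in their first $n$ terms differ by $o(1)$. An *objective* is a Borel set of plays which is a union of equivalence classes. Conditions on long-run average payoff or regret are objectives of order 1, as is the approach of a vector payoff to a closed set. Order $\infty$ also covers payoffs with finite memory and competition with all Markov strategies.

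Hannan [13] and Blackwell [6] showed that a mixed strategy can do as well as the best row. Against unrestricted sequences a pure strategy in general cannot. Baum, Ferguson and Katz [3] discovered that it can if nature must have averages of order 1. Much stronger guarantees are known for mixed strategies, among them approachability [5], its refinements for restricted opponents [4], and competition with finite-state or stationary strategies [11; 17]. Nonrandomized rules which exploit the whole past are known for convex losses [17], for almost every path of an ergodic source [1], and for the Martin-Löf random paths of such a source [9]. These do not cover a sequence with averages that has been built to defeat the rule.

We show that the phenomenon found in [3] holds for every objective of order 1 or $\infty$. Either a pure strategy attains the objective against *every* sequence with averages of that order, or nature can keep to such sequences and defeat *every* mixed strategy with probability one (Theorem 1). For each of the orders $2,3,\dots$ this is false. For $k=1$ and $k=\infty$, guarantees on expected frequencies against fixed sequences can also be kept by a pure strategy (Theorem 2). In §4 we determine which closed targets with convex sections are attainable when $k=\infty$. In particular, one pure strategy earns, on every sequence with averages of order $\infty$, the optimal payoff of an experimenter who knows $\mu$ and uses the infinite past.

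## 2. Examples.

In each example $S=\{0,1\}$.

(A) Let $k=\infty$ and $R=\{0,1\}$. The experimenter wants the play to have the frequencies of $\rho\times\mu$, where $\rho$ is fair coin tossing. Tossing a coin fails, since nature can echo it with $x_n=y_{n-1}$. A sequence of rows fixed in advance fails too, since it must be normal and nature can then copy it. Yet a pure strategy succeeds (Corollary 2). The underlying fact is that a sequence with averages can be appreciably correlated with only finitely many prime periods.

(B) *The orders $2\le k<\infty$ must be excluded.* Put $m=4k$. A row consists of a clock reading $c_n\in\mathbb Z/m\mathbb Z$ and a guess at $x_n$. A *slip* is a pair of consecutive times with $c_{n+1}\ne c_n+1$. A *bet* is a time with $c_n=0$, and it is won if the guess is right. The objective is that slips have density 0 and won bets have density $1/(2m)$. Keeping the clock and guessing by a fair coin attains it almost surely against every strategy of nature.

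Against a pure strategy nature knows each row in advance. She cuts time into windows of length $4m$. In the first $3m$ places of a window she makes every bet lose until a slip occurs inside the window, and otherwise plays 0. This uses at most three ones, at least $m$ apart. She brings the number of ones to three by using places $3m+k$, $3m+2k$, $3m+3k$ as needed, and plays 0 elsewhere. The ones have density $3/(4m)$ and are at least $k$ apart, so $x$ has averages of order $k$. But a window without a slip contains at most one won bet, so the objective is missed.

(C) *Almost sure success against each fixed sequence cannot always be purified.* Let $k=1$ and $R=\{0,1\}$. Let $q\mapsto f_q$ be a Borel map of $[0,1]$ onto the pure strategies, and let $g(q)$ be the upper density of the reply of $f_q$ to $x^q_n=\lfloor nq\rfloor-\lfloor(n-1)q\rfloor$. The objective is that $y$ and $x$ have densities $p$ and $q$ with $p\ne g(q)$. A coin with uniformly distributed bias succeeds almost surely against each fixed $x$ with a density, while $f_q$ fails against $x^q$. Thus nature's strategy in Theorem 1(b) must be allowed to use the past rows.

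## 3. Main results.

For a finite word $u$ over $S$ or $R\times S$, let $Q(u)$ be the vector which counts the occurrences in $u$ of each nonempty word $b$ of length $|b|\le k$. We use the Hilbert norm $\|\lambda\|^2=\sum_b4^{-|b|}\lambda(b)^2$. Since $\|\lambda\|\le\sum_b2^{-|b|}|\lambda(b)|$,

$$\|Q(u)\|\le|u|,\qquad\|Q(uu')-Q(u)-Q(u')\|\le1. \tag{1}$$

For $k=1$ the second norm is 0. A *frequency vector* is a nonnegative vector whose entries of each length sum to at most 1. These vectors form a compact convex set of diameter at most 1, on which norm convergence is coordinatewise convergence. Write $x(m,n]=x_{m+1}\cdots x_n$ and $Q_n(x)=Q(x(0,n])$. Then $x$ has averages $\mu$ when $Q_n(x)/n\to\mu$, and $z,z'$ are equivalent when $\|Q_n(z)-Q_n(z')\|=o(n)$.

**THEOREM 1.** *Let $k=1$ or $k=\infty$, and let $W$ be an objective of order $k$. Exactly one of the following holds.*

*(a) The experimenter has a pure strategy under which $z\in W$ for every $x$ with averages.*

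*(b) Nature has a mixed strategy under which, against every mixed strategy of the experimenter, with probability one $x$ has averages and $z\notin W$.*

**THEOREM 2.** *Let $k=1$ or $k=\infty$. For every mixed strategy $\sigma$ of the experimenter there is a pure strategy with the following property. If $x$ has averages and $z$ is the resulting play, then there is a sequence $x'$ with the same averages such that*

$$\|Q_n(z)-E_{\sigma,x'}Q_n\|=o(n).$$

*Here $E_{\sigma,x'}Q_n$ is the expected count vector of the first $n$ plays of $\sigma$ against the fixed sequence $x'$.*

The pure strategies will run an imaginary game slightly ahead of the real one and reproduce its frequencies. Four lemmas show that this can be done.

Time is cut at $0=n_0<n_1<\cdots$ into *epochs* of lengths $w_t=n_t-n_{t-1}$. Write $x^t=x(n_{t-1},n_t]$, and likewise $z^t$. For a bounded sequence $c(t)\ge0$ put

$$\bar c=\limsup_{T\to\infty}\frac1{n_T}\sum_{t\le T}w_tc(t),$$

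and call $c$ *null* if $\bar c=0$. The epochs of [3] grow geometrically. Ours must satisfy $n_{t+1}/n_t\to1$, and they depend on $x$.

**LEMMA 1.** *One can choose $w_t$ as a function of $x(0,n_{t-1}]$ so that:*

*(a) for every $x$, the $w_t$ are nondecreasing and $\sum_tw_t^{-1/4}\le c_0$, an absolute constant;*

*(b) if $x$ has averages $\mu$, then $w_t=o(n_t)$ and $\|Q(x^t)/w_t-\mu\|$ is null.*

PROOF. Define the increasing function

$$D(n)=n^{4/5}+\max_{0\le m<m'\le n}\Big\|Q(x(m,m'])-\frac{m'-m}{m'}Q_{m'}(x)\Big\|.$$

Put $w_1=1$. For $t\ge2$ put $s_t=\sqrt{n_{t-1}D(n_{t-1})}$ and $w_t=\lceil s_t\rceil$. Since $w_t\ge n_{t-1}^{9/10}$, at most $2^{j/10}+1$ values of $t$ have $2^j\le n_{t-1}<2^{j+1}$, and for each of them $w_t^{-1/4}\le2^{-9j/40}$. This gives (a).

If $x$ has averages, then $\max_{m\le n}\|Q_m(x)-m\mu\|=o(n)$. By (1), $D(n)=o(n)$, so $w_t=o(n_t)$. Call $t\ge2$ *bad* if $D(n_t)>4D(n_{t-1})$. Along the other $t$,

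$$\Big\|\frac{Q(x^t)}{w_t}-\frac{Q_{n_t}(x)}{n_t}\Big\|\le\frac{4D(n_{t-1})}{w_t}\le4\sqrt{\frac{D(n_{t-1})}{n_{t-1}}}\to0 .$$

From one bad $t$ to the next, $s_t$ at least doubles. Hence the bad epochs up to $T$ have total length at most $4s_T=o(n_T)$. This gives (b). ∎

These epochs are used from now on. By (a), $w_t\to\infty$, and so $T=o(n_T)$.

**LEMMA 2.** *For each $i$ in a countable set, let $c_i(t)\in[0,1]$ be a function of $x(0,n_t]$. One can choose $i_t$ as a function of $x(0,n_{t-1}]$ so that $c_{i_t}(t)$ is null whenever $x$ has averages and $\inf_i\bar c_i=0$.*

PROOF. We use Gold's identification by enumeration [12], once for each level of accuracy. List the indices so that each occurs infinitely often. For each $j\ge0$ keep a pointer into the list. After epoch $T$ it advances one place if its current index $i$ has $\sum_{t\le T}w_tc_i(t)>2^{-j-1}n_T$. Let $p_j(t)$ be its index during epoch $t$, and put $A_j(T)=\sum_{t\le T}w_tc_{p_j(t)}(t)$. Let $j_t$ be the largest $j$ with

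$$A_j(t-1)+w_t\le2^{-j}n_t. \tag{2}$$

This holds for $j=0$ and fails for large $j$. Choose $i_t=p_{j_t}(t)$.

Under the hypotheses, some $i$ has $\bar c_i<2^{-j-1}$. After a certain time pointer $j$ cannot pass this index, so the pointer eventually stops. It follows that $A_j(T)\le2^{-j-1}n_T+O(1)$. As $w_t=o(n_t)$, each fixed $j$ eventually satisfies (2). Thus $j_t\to\infty$.

The epochs $t\le T$ with $j_t=j$ contribute at most $2^{-j}n_T$ to $\sum_{t\le T}w_tc_{i_t}(t)$, by (2) at the last of them. For every $J$ this sum is therefore at most $2^{1-J}n_T+O(1)$. ∎

An *$N$-rule* $\theta$ is a pure strategy for $N$ plays. Let $\theta(b)$ be the word over $R\times S$ which it produces against $b\in S^N$. For distributions $\pi$ on $N$-rules and $\nu$ on $S^N$, put

$$\Lambda(\pi,\nu)=\frac1N\sum_{\theta,b}\pi(\theta)\nu(b)\,Q(\theta(b)).$$

We identify points with point masses, and write $|\cdot|_1$ for the $\ell^1$ norm. By (1), $\Lambda$ is 1-Lipschitz for $|\cdot|_1$ in each argument. Let $\nu_{N,t}$ be the empirical distribution of the words of length $N$ in $x(0,n_{t-1}]$, or a fixed distribution if $n_{t-1}<N$.

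**LEMMA 3.** *Let $k=\infty$. For each $N$, each prime $P\ge N$ and each distribution $\pi$ on $N$-rules, there is a pure way of playing an epoch with the following property. Let $z^t$ be the word it would produce against $x^t$, and put*

$$e_{N,P}(t)=\sup_\pi\|Q(z^t)/w_t-\Lambda(\pi,\nu_{N,t})\|.$$

*If $x$ has averages, then $\limsup_{P\to\infty}\bar e_{N,P}\le1/N$.*

PROOF. Let $p=\lfloor P/N\rfloor$, and let $r_N$ be the number of $N$-rules. Choose rules $\theta_0,\dots,\theta_{p-1}$ whose empirical distribution is within $r_N/p$ of $\pi$. Starting from its beginning, cut the epoch into $H=\lfloor w_t/P\rfloor$ periods of length $P$ and a remainder. In each period use $\theta_0,\dots,\theta_{p-1}$ on the first $p$ consecutive blocks of length $N$. At all other times play a fixed row.

Take $t$ so large that $H\ge1$. For $0\le a<P$ let $\nu^a$ be the empirical distribution of the $H$ words of length $N$ in $x$ which begin at the times $n_{t-1}+1+a+hP$, $0\le h<H$. The count vectors of the blocks add up to $HN\sum_{i<p}\Lambda(\theta_i,\nu^{iN})$. There are at most $w_t/N+w_t/P$ cuts, and at most $w_tN/P+P$ times lie outside the blocks. So (1) gives

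$$e_{N,P}(t)\le\frac1N+\frac{2N+1}P+\frac{2P}{w_t}+\frac{r_N}p+\frac NP\sum_{a<P}|\nu^a-\nu_{N,t}|_1 .$$

Let $x$ have averages $\mu$, with marginal $\mu_N$ on $S^N$, and put $\nu^*=P^{-1}\sum_a\nu^a$. Then $\nu_{N,t}\to\mu_N$, and $|\nu^*-\mu_N|_1$ is null by Lemma 1(b). It remains to prove, for each $b\in S^N$, that

$$c_P(t)=\frac1P\sum_{a<P}|\nu^a(b)-\nu^*(b)|$$

satisfies $\bar c_P\to0$ as $P\to\infty$ through the primes.

Let $f$ be the indicator of the sequences beginning with $b$, let $U$ be composition with the shift, and put

$$\varphi_J=\frac1J\sum_{j<J}U^{jP}f-\frac1{JP}\sum_{j<JP}U^jf .$$

The mean of $(U^n\varphi_J)(x)$ over $n=n_{t-1}+a+hP$, $0\le h<H$, is $\nu^a(b)-\nu^*(b)+O(J/H)$. Therefore

$$w_tc_P(t)\le\sum_{n_{t-1}\le n<n_t}|(U^n\varphi_J)(x)|+O(JP).$$

Since $|\varphi_J|$ depends on finitely many coordinates and $x$ has averages,

$$\bar c_P\le\int|\varphi_J|\,d\mu\le\|\varphi_J\|_{L^2(\mu)} .$$

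Let $\Pi_P$ be the orthogonal projection of $L^2(\mu)$ onto the fixed vectors of $U^P$. Letting $J\to\infty$, the mean ergodic theorem gives $\bar c_P\le\|(\Pi_P-\Pi_1)f\|_{L^2(\mu)}$.

The range of $\Pi_P-\Pi_1$ is the sum of the eigenspaces of the isometry $U$ for the $P$th roots of unity other than 1. For distinct primes these sets of roots are disjoint, so the ranges are orthogonal. Bessel's inequality now gives $\sum_P\bar c_P^{\,2}\le1$. ∎

**LEMMA 4.** *Let $k=1$ or $k=\infty$. The experimenter has a deterministic procedure of the following form. At the start of epoch $t$ he names an integer $1\le N_t\le\sqrt{w_t}$ and a distribution $\nu_t$ on $S^{N_t}$. He is handed an arbitrary distribution $\pi_t$ on $N_t$-rules, and then plays the epoch. If $x$ has averages, then*

$$\Big\|Q_{n_T}(z)-\sum_{t\le T}w_t\Lambda(\pi_t,\nu_t)\Big\|=o(n_T). \tag{3}$$

*Moreover $N_t=1$ if $k=1$, while $1/N_t$ is null if $k=\infty$ and $x$ has averages.*

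PROOF. Let $k=\infty$. Apply Lemma 2 to the pairs $(N,P)$ with the costs

$$\min\{1,\ e_{N,P}(t)+1/N+N^2/w_t\}.$$

Lemma 3 verifies its hypothesis. If the selected pair has $N^2>w_t$, its cost is 1, and we replace it by $(1,2)$. Put $N_t=N$ and $\nu_t=\nu_{N,t}$, and play as in Lemma 3. Both $1/N_t$ and $\|Q(z^t)/w_t-\Lambda(\pi_t,\nu_t)\|$ are at most the selected cost, which is null. With (1) this gives (3).

Let $k=1$. Put $N_t=1$ and $\nu_t=\nu_{1,t}$. Rules are now rows, and $\Lambda(\pi,\nu)=\pi\times\nu$. Define

$$\Delta_T(i)=\sum_{t\le T}w_t\big(\pi_t(i)-\mathbf 1\{i_t=i\}\big),$$

and throughout epoch $t$ play a row $i_t$ which maximizes $\Delta_{t-1}$. The $\Delta_T(i)$ sum to 0, so their maximum is nonnegative, and induction gives $\Delta_T(i)\ge-w_T$. Hence $|\Delta_T(i)|\le|R|w_T=o(n_T)$. By Lemma 1(b),

$$Q_{n_T}(z)=\sum_{t\le T}w_t\Lambda(i_t,\mu)+o(n_T)=\sum_{t\le T}w_t\Lambda(\pi_t,\mu)+o(n_T).$$

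Since $\nu_t\to\mu$, (3) follows. ∎

We also need the following theorem of Martin [15]. For its second sentence see his Theorem 5, or [2, Theorem 3.1].

*An infinitely repeated zero-sum game with finite action sets, observed actions and a bounded Borel payoff has a value in mixed strategies. If the maximizer's payoff is the indicator of a Borel set, the value is the supremum of the values for its closed subsets.*

PROOF OF THEOREM 1. Clearly (a) and (b) exclude each other. Let $W'$ consist of $W$ together with all plays in which $x$ does not have averages. This is again an objective. Let $V$ be the value of the game in which the experimenter maximizes the probability of $W'$.

PART 1. *If $V=0$, then (b) holds.* This is a familiar property of tail events; compare [2, Proposition 4.4]. Apply Martin's theorem with nature as maximizer. There are a closed set $C$ disjoint from $W'$ and a strategy of nature which gives $C$ probability at least $1/2$ against every opponent. Nature uses this strategy, and starts it afresh whenever the history since the last start has no continuation in $C$.

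The probability of $j$ or more restarts is at most $2^{-j}$. As $C$ is closed, almost surely some tail $(z_{m+1},z_{m+2},\dots)$ lies in $C$. By (1) a play is equivalent to each of its tails, so $z\notin W'$ almost surely. This is (b).

PART 2. *If $V>0$, then (a) holds.* There are a closed set $C\subset W'$, a mixed strategy $\sigma$ and $\delta>0$ such that $\sigma$ gives $C$ probability at least $\delta$ against every strategy of nature. For a history $h$, let $v(h)$ be the infimum, over nature's strategies, of the probability of $C$ when play continues from $h$ under $\sigma$. Then $v(\emptyset)\ge\delta$, and $v(h)>0$ implies that $h$ has a continuation in $C$. Choose $L>0$ with $c_0/L^2<\delta$.

The experimenter follows Lemma 4. To obtain the $\pi_t$ he builds imaginary histories $h_t$ of lengths $n_t$, each extending the last, with $h_0=\emptyset$ and

$$v(h_t)\ge\delta-L^{-2}\sum_{s\le t}w_s^{-1/4}>0. \tag{4}$$

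At the start of epoch $t$ he knows $h_{t-1}$, $w=w_t$, $N=N_t$ and $\nu=\nu_t$. Consider the following random continuation $g$ of $h_{t-1}$, of length $w$. Nature plays $m=\lfloor w/N\rfloor$ independent blocks $b_1,\dots,b_m$ with law $\nu$, followed by a fixed column. The rows are chosen by $\sigma$. Since nature could follow $g$ with a strategy nearly attaining $v(h_{t-1}g)$,

$$v(h_{t-1})\le E\,v(h_{t-1}g). \tag{5}$$

At the start of block $i$, draw in advance, independently, the choice of $\sigma$ at every history that could arise in the block. This produces an $N$-rule $\theta_i$, and $b_i$ is independent of $\theta_i$ and the past. Hence the vectors

$$\xi_i=Q(\theta_i(b_i))-N\Lambda(\theta_i,\nu)$$

are martingale differences, and $E\|\sum_i\xi_i\|^2\le mN^2\le w^{3/2}$. By Chebyshev's inequality, $\|\sum_i\xi_i\|>Lw^{7/8}$ has probability at most $L^{-2}w^{-1/4}$. By (4) and the choice of $L$, this is less than $v(h_{t-1})$. Since $0\le v\le1$, it follows from (5) that one of the finitely many outcomes satisfies both

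$$\Big\|\sum_i\xi_i\Big\|\le Lw^{7/8}\quad\text{and}\quad v(h_{t-1}g)\ge v(h_{t-1})-L^{-2}w^{-1/4}.$$

The experimenter takes the first such outcome in a fixed ordering. (This step is the method of conditional expectations; see [10; 16].) He puts $h_t=h_{t-1}g$, which preserves (4), and lets $\pi_t$ be the empirical distribution of $\theta_1,\dots,\theta_m$. Everything here is determined by $x(0,n_{t-1}]$, so we have defined a pure strategy.

By (1), the chosen $g$ satisfies

$$\|Q(g)/w_t-\Lambda(\pi_t,\nu_t)\|\le Lw_t^{-1/8}+2w_t^{-1/2}+1/N_t, \tag{6}$$

where the last term counts the cuts and is absent if $k=1$. Suppose $x$ has averages. Then the right side of (6) is null. Let $z'$ be the play which extends all the $h_t$. By (1), (3) and (6),

$$\|Q_n(z)-Q_n(z')\|=o(n)$$

along $n=n_T$, and hence along all $n$, because $w_T=o(n_T)$. By (4) and the closedness of $C$, we have $z'\in C\subset W'$. The equivalent play $z$ therefore lies in $W'$. As $x$ has averages, $z\in W$. ∎

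PROOF OF THEOREM 2. Regard $\sigma$ as a distribution on pure strategies, by drawing all its choices in advance. After any fixed word of columns it then induces a distribution on $N$-rules for the next $N$ plays. The experimenter again follows Lemma 4, but now imagines only a sequence $x'$ of columns.

At the start of epoch $t$, consider extending $x'(0,n_{t-1}]$ by random blocks $b_1,\dots,b_m$ and a fixed column, as in Part 2. Let $\pi^i$ be the distribution on rules induced by the columns preceding $b_i$. Given the columns, the expected count vector of block $i$ is $N\Lambda(\pi^i,b_i)$. The vectors $N\Lambda(\pi^i,b_i)-N\Lambda(\pi^i,\nu)$ are martingale differences, so for some choice of the blocks their sum has norm at most $w^{3/4}$. Extend $x'$ by the first such choice, and put $\pi_t=m^{-1}\sum_i\pi^i$.

Now (6) holds with $L=1$ and with $Q(g)$ replaced by the expected count vector of epoch $t$ when $\sigma$ plays against $x'$. The asserted estimate follows as in Part 2. Its column marginal shows that $x'$ has the same averages as $x$. ∎

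## 4. Applications.

Until Corollary 3, let $k=\infty$, and identify stationary laws with their frequency vectors. For a stationary law $\mu$ of columns, put

$$F_N(\mu)=\{\Lambda(\pi,\mu_N):\ \pi\text{ a distribution on }N\text{-rules}\}.$$

These are the expected frequencies available in $N$ plays to an experimenter who may randomize and who knows that the columns are drawn from $\mu$.

By repeating a rule and using (1), we see that each point of $F_N(\mu)$ is within $1/N+2N/N'$ of $F_{N'}(\mu)$ when $N'\ge N$. So any two subsequential limits of these sets in the Hausdorff metric contain each other. Thus $F_N(\mu)$ converges to a compact convex set $F(\mu)$, and each of its points is within $1/N$ of $F(\mu)$. The elements of $F(\mu)$ are stationary laws with column marginal $\mu$.

**THEOREM 3.** *Let $k=\infty$. Let $\Gamma$ be a closed set of stationary laws of plays such that each section $\Gamma(\mu)$, consisting of its members with column marginal $\mu$, is convex. The following are equivalent.*

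*(a) Some pure strategy gives $\operatorname{dist}(Q_n(z)/n,\Gamma(\mu))\to0$ for every $\mu$ and every $x$ with averages $\mu$.*

*(b) Some mixed strategy $\sigma$ gives $\operatorname{dist}(E_{\sigma,x}Q_n/n,\Gamma(\mu))\to0$ for every $\mu$ and every $x$ with averages $\mu$.*

*(c) $\Gamma(\mu)$ meets $F(\mu)$ for every stationary $\mu$.*

PROOF. Trivially (a) implies (b). Assume (b) and fix $\mu$. Let $x=b_1b_2\cdots$, where the blocks are independent and $b_N$ has law $\mu_N$. Since $\|EQ(b_N)-N\mu\|\le1$, Kolmogorov's strong law shows that $x$ almost surely has averages $\mu$. The rule used by $\sigma$ on block $N$ is independent of $b_N$, so the expected count vector of that block lies in $N F_N(\mu)$. Thus $EQ_n/n$, averaged over both $\sigma$ and $x$, approaches the convex set $F(\mu)$. By (b), convexity and bounded convergence, it also approaches $\Gamma(\mu)$. The two compact sets therefore meet.

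Assume (c). For each $N$ and $t$ choose $\pi_{N,t}$ to minimize $\operatorname{dist}(\Lambda(\pi,\nu_{N,t}),\Gamma)$, and call the minimum $\gamma_N(t)$. If $x$ has averages $\mu$, then $\gamma_N(t)\to\operatorname{dist}(F_N(\mu),\Gamma)$, and this limit tends to 0 as $N\to\infty$. By Lemma 3, we may apply Lemma 2 to the costs $\min\{1,e_{N,P}(t)+\gamma_N(t)\}$. Play epoch $t$ as in Lemma 3, with the selected $(N,P)$ and with $\pi_{N,t}$.

Put $\lambda_t=Q(z^t)/w_t$. Its distance from $\Gamma$ is null. So is the distance of its column marginal from $\mu$, by Lemma 1(b). By compactness, for each $\epsilon>0$ there is $\eta>0$ such that a frequency vector within $\eta$ of $\Gamma$, with marginal within $\eta$ of $\mu$, is within $\epsilon$ of $\Gamma(\mu)$. Hence $\operatorname{dist}(\lambda_t,\Gamma(\mu))$ is null. Convexity, (1) and $w_T=o(n_T)$ give (a). ∎

Now let the payoff at time $n$ be a real function $a(z_n,\dots,z_{n+d-1})$ of $d$ consecutive plays. Put $a(\lambda)=\sum_{|b|=d}a(b)\lambda(b)$, and let $M(\mu)$ be the maximum of $a$ on $F(\mu)$. For an ordinary matrix ($d=1$), martingale convergence in the two-sided extension of $\mu$ gives

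$$M(\mu)=E_\mu\max_iE_\mu\big[a(i,x_0)\mid x_{-1},x_{-2},\dots\big].$$

The bound attained in [3] is this expression without the conditioning.

**COROLLARY 1.** *There is a pure strategy such that, for every stationary $\mu$ and every $x$ with averages $\mu$ of order $\infty$,*

$$\liminf_{n\to\infty}\frac1n\sum_{j=1}^na(z_j,\dots,z_{j+d-1})\ge M(\mu).$$

*For no $\mu$ can a mixed strategy guarantee a larger constant against all such $x$, even in expectation.*

PROOF. Let $M_N(\mu)$ be the maximum of $a$ on $F_N(\mu)$, and let $c$ be the norm of the functional $a$. Each $M_N$ is continuous, and $M=\sup_N(M_N-c/N)$, so $M$ is lower semicontinuous. The sections $\Gamma(\mu)=\{\lambda:a(\lambda)\ge M(\mu)\}$ therefore define a closed set, and Theorem 3 applies. For the last assertion, use the random $x$ from the proof of that theorem. Against it the expected average payoff has upper limit at most $M(\mu)$, and Fatou's lemma finishes the argument. ∎

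**COROLLARY 2.** *For every stationary law $\rho$ of rows there is a pure strategy under which $Q_n(z)/n\to\rho\times\mu$ for every $\mu$ and every $x$ with averages $\mu$ of order $\infty$.*

PROOF. Apply Theorem 2 to the strategy which draws $y$ from $\rho$ and ignores nature. ∎

Such partners for $x$ are constructed in [14; 8] when $x$ and $\mu$ are given in advance. Here $y_n$ is chosen before $x_n$ is seen, by one rule for all $\mu$.

Finally, consider a repeated game with finitely many players, finite action sets and observed actions, and let $k=1$ or $k=\infty$. Suppose each payoff $u_i$ is a Borel function from plays to $[0,1]$ which is constant on equivalence classes. Suppose also that $u_i=0$ whenever the actions of player $i$ do not have averages. Let $v_i$ be the value of $u_i$ when the other players act as a single opponent, who may correlate their choices. The equilibria of [2] have a pure path but use mixed punishments. Under our hypotheses the punishments can be pure as well.

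**COROLLARY 3.** *In such a game, for every $\epsilon>0$ there is a play $z$ with $u_i(z)>v_i-\epsilon$ for all $i$. Every such play is the outcome of an $\epsilon$-equilibrium in pure strategies.*

PROOF. Apply Theorem 1 with player $i$ as nature, and let $0<\eta<\epsilon$. If $v_i>\eta$, alternative (a) is impossible for $W=\{u_i<v_i-\eta\}$. So player $i$ has a mixed strategy which ensures $u_i\ge v_i-\eta$ almost surely. If $v_i\le\eta$, any strategy does this. When all players use these strategies, almost every play has the required property.

Given such a play $z$, choose $\eta>0$ with $v_i+\eta\le u_i(z)+\epsilon$ for all $i$. For $W=\{u_i\le v_i+\eta\}$, alternative (b) is impossible. So the other players have pure strategies which hold $i$ to $v_i+\eta$ if his actions have averages, and otherwise he receives 0. Let everyone follow $z$, and start these strategies against the first player to deviate. A play is equivalent to its tails, so no deviation gains more than $\epsilon$. ∎
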